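# Zero-Initialized Q-Learning of Temporal Logic Patrols on Grids: Learning Times via Diffusion-Limited Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the time that zero-initialized tabular Q-learning needs to find a deterministic policy visiting $f$ accepting sets infinitely often. With deterministic motion and labels and greedy action selection, the positive Q-values are shown to grow exactly as a diffusion-limited aggregate. This yields an exact formula for the gain of dense over sparse rewards when single-cell targets are tracked in a fixed order.

On an obstacle-free deterministic $N\times N$ grid with consecutive targets far apart, a fixed-order automaton needs $\Omega(f^2N^{7/2})$ steps with sparse rewards and $\Omega(fN^{7/2})$ steps with dense rewards. These bounds allow arbitrary restarts and exploration probability $O(N^2/t)$ at step $t$. In contrast, greedy learning with a tracking frontier that resets at a base cell, under a suitable restart rule, needs only $O(N^4\log^2N\log^2f)$ steps for every placement of the targets.

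The advantage reverses when the robot slips: on a block of targets, the frontier takes $e^{\Omega(\sqrt f)}$ uninformed steps, while fixed orders take polynomially many. Using the frontier once, to record a visiting order, retains the polylogarithmic dependence on $f$ without slip and avoids the blow-up with it.

## I. INTRODUCTION

Model-free reinforcement learning (RL) for linear temporal logic (LTL) tasks usually runs Q-learning on the product of the environment with an automaton [2], [3]. If the automaton has one accepting set, a patrolling robot is paid only after it has served every target. Cai et al. [1], following [4] and in parallel with [5], keep several accepting sets, store the unvisited ones in a *tracking frontier*, and pay for each new visit. Their Q-values start at zero. On grids they observe faster learning than with one accepting set, and the frontier has since been used in deep RL [6].

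Limiting optimality results cannot explain this observation, because a single accepting set already yields the maximum satisfaction probability [3]. Counting states suggests the opposite outcome, since a frontier over $f$ sets has exponentially many values. This paper asks how much dense rewards gain, how much the frontier adds, and how the answers depend on the size of the workspace.

**Related works:** Whitehead [7] and Koenig and Simmons [8] observed that zero-initialized Q-learning walks randomly until it first finds a goal, which takes exponential time on some directed graphs. The main cost studied here arises after that first success. Regret bounds for optimistic Q-learning [9] concern a different algorithm and grow with the size of the product. Zhai et al. [10] quantify the benefit of intermediate rewards for synchronous value iteration, where values advance one cell per sweep. Zhou et al. [11] study the effect of resetting on grid Q-learning, and Vastola and Rajan [12] analyze reward sparsity in a model of policy learning.

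Diffusion-limited aggregation (DLA) was introduced by Witten and Sander [13]. Kesten [14] proved that $n$ particles in the plane reach distance $O(n^{2/3})$. The path-counting step in Theorem 3 is his. The packing step in Theorem 4 resembles the analysis of nearest-neighbor tours [15]. To our knowledge, Q-learning has not previously been identified with DLA.

**Contributions:** Theorems 1 and 2 establish this identification and compute the gain of dense rewards for greedy learning in any strongly connected deterministic workspace. Theorem 3 proves the lower bounds on deterministic grids, including for the schedule $\varepsilon=1/\text{episode}$ of [1] with episodes of $O(N^2)$ steps. Theorem 4 shows that greedy learning with a frontier on such grids needs a number of episodes only logarithmic in $f$. Theorem 5 shows that slip can destroy this advantage, and Theorem 6 gives a replacement for the frontier.

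## II. PRELIMINARIES

### A. Probabilistic Labeled MDP

A probabilistic labeled Markov decision process (PL-MDP) has finite sets of cells and actions, a transition kernel, and an initial cell $s_0$. After each step, a label is drawn from a distribution that depends on the cell reached. Labels are *sure* if these distributions are point masses.

The *grid* has cells $S=\{1,\dots,N\}^2$, $N\ge2$, and four compass actions. A move into the outer wall leaves the robot in place. With *slip* $\sigma$, the chosen action is replaced by a uniformly random one with probability $\sigma$. Distances are in the maximum norm, and $D(x,r)$ is the closed ball. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

### B. Monitors and Q-Learning

A *monitor* is a deterministic finite automaton that reads labels and marks some transitions as rewarded. The product has states $x=(s,m)\in X$ and initial state $x_0$. The states with a given monitor state $m$ form a *layer*.

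The learner starts with $Q\equiv0$. After moving from $x$ to $x'$ under action $u$, it sets

$$Q(x,u)\leftarrow(1-\alpha)Q(x,u)+\alpha\,[R+\gamma V(x')],\qquad V(x')=\max_{u'}Q(x',u'). \tag{1}$$

On rewarded transitions $R=1-r_F$ and $\gamma=r_F$. On the others $R=0$ and $\gamma=\gamma_F$. Here $r_F,\gamma_F\in(0,1)$ are arbitrary. Step sizes lie in $(0,1]$ and are below $1$ from the second update of each pair onward. This includes the choice $\alpha=1/\text{count}$ of [1].

At step $t$, the learner *explores* with probability $\varepsilon_t$ by choosing a uniform action. Otherwise it chooses uniformly among the maximizing actions. It is *greedy* if $\varepsilon_t\equiv0$. A *restart* returns it to $x_0$ at a stopping time, without an update.

A state is *informed* if $V(x)>0$ and *blind* otherwise. A *blind step* is a step taken from a blind state, and $B$ denotes the total number of blind steps.

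### C. Random Walk Estimates

Uniform actions on the grid produce a random walk with a symmetric kernel $p$, with or without slip. The following estimates are classical.

**Lemma 1.** Let $r,\rho$ be positive integers with $r\le N/10$.

(a) Let $\Gamma\not\ni x$ be a path from a neighbor of $x$ to a cell at distance $r$ from $x$. The walk from $x$ reaches distance $r$ before hitting $\Gamma$ with probability at most $Cr^{-1/2}$. The walk from distance $2r$ hits $\Gamma$ before leaving $D(x,4r)$ with probability at least $c$.

(b) If $t\ge r^2$ or $|y-y'|\ge r$, then $p_t(y,y')\le C/r^2$. The expected exit time from $D(x,4r)$ is at most $Cr^2$.

(c) If $10r\le\rho\le N/10$, the walk from distance $\rho$ of $z$ reaches $D(z,5r)$ before distance $2\rho$ with probability at most $C/\log(\rho/r)$.

(d) If $|y-z|=d\ge1$, the walk from $y$ hits $z$ within $2d^2$ steps, without leaving $D(y,2d)$, with probability at least $c/\log(2d)$.

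(e) Expected hitting and return times of cells are at most $CN^2\log N$.

On $\mathbb Z^2$, part (a) consists of the discrete Beurling estimate and the fact that the walk encircles $x$ within $D(x,r)$ with probability bounded below. Parts (b)–(d) are standard consequences of Gaussian and potential-kernel bounds [16], [17]. They transfer to the grid because its walk is the image of the planar walk under folding along the walls, which does not increase distances. For (b), sum over the images of $y'$. For (c), at most four images of $z$ can be approached. For (e), see [18].

We also use the following maximal inequality for i.i.d. nonnegative variables:

$$\Pr\Big[\sup_k \tfrac1k(Y_1+\dots+Y_k)>a\Big]\le \mathbb E Y_1/a. \tag{2}$$

By coupling, it applies to successive indicators whose conditional means are at most $\mathbb EY_1$.

## III. PROBLEM STATEMENTS

The task is the patrol $\phi=\bigwedge_{i=1}^f\square\lozenge a_i$, with $f\ge2$. Proposition $a_i$ can appear on a nonempty set of cells $F_i$. The last set is the base, $F_f=\{s_0\}$, and $s_0\notin F_i$ for $i<f$. When the sets are single cells, write $F_i=\{z_i\}$ and $z_0=s_0$, and assume $z_i\neq z_{i-1}$.

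**Definition 1.** We compare three monitors.

- The **sparse counter** waits in state $i$ for $a_i$ and then moves to state $i+1$ cyclically. Only the move from $f$ to $1$ is rewarded. This is the standard automaton for $\phi$ with one accepting set.
- The **dense counter** is the same automaton with every advance rewarded.
- The **frontier** stores a set $T$, initially $\{1,\dots,f\}$. Any index $i\in T\setminus\{f\}$ is removed when $a_i$ appears. If $T=\{f\}$, then $a_f$ resets $T$. Every change of $T$ is rewarded.

This frontier differs from that of [1] in resetting at the base and in paying on transitions. Each monitor gives infinitely many rewards exactly when $\phi$ holds, and each completed *round* ends at $x_0$. An *episode* ends at a restart or at the end of a round.

**Assumption 1.** Motion is deterministic and labels are sure.

Under Assumption 1, a *tour* is a product path from $x_0$ that completes a round using only pairs with $Q>0$. The *learning time* $t^*$ is the first time a tour exists. Repeating a tour satisfies $\phi$.

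**Problem 1.** Determine how $t^*$ and $B$ depend on $N$, $f$ and the monitor.

**Example 1.** Put the base and one target at opposite ends of a corridor of $N$ cells. With the dense counter, each greedy episode informs one more cell per layer, so $N-1$ episodes suffice. Opposite corners of a grid are also only $O(N)$ moves apart, which suggests $O(N)$ episodes there too. In fact $\Omega(N^{3/2})$ are needed, because the robot seldom meets the informed region at the tip that has to grow.

## IV. AGGREGATION ANALYSIS

Section IV-A describes how informed states appear. Section IV-B uses this description to compare the two counters.

### A. Growth of the Informed Set

A *flight* is a run of blind steps that ends when a state becomes informed or a restart occurs.

**Theorem 1.** Consider any finite PL-MDP and monitor.

(i) Actions at blind states are uniform. A blind state becomes informed exactly when the step from it is rewarded or enters an informed state. It then remains informed.

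(ii) Call the action of that step the *arrow* of the state. A greedy learner always follows the arrow afterward. Hence the law of its trajectory does not depend on the step sizes, $r_F$ or $\gamma_F$.

(iii) Suppose that there are no restarts, and that uniform actions earn a reward within expected time $h$ from every state. Then $\mathbb EB\le|X|h$. For a greedy learner, almost surely, the arrows define a deterministic policy on the states visited infinitely often, and this policy earns infinitely many rewards with probability one.

*Proof.* All values are nonnegative, so at a blind state all actions tie. By (1), a zero entry becomes positive exactly when $R+\gamma V(x')>0$. Later updates have $\alpha<1$ and keep it positive. This proves (i). The new entry is the only positive one at its state, so a greedy learner never tries another action there. This proves (ii).

In (iii), each flight has conditional expected length at most $h$ and informs a new state. Thus $\mathbb EB\le|X|h$.

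The set $Y$ of states visited infinitely often therefore consists of informed states. It is almost surely closed and strongly connected under the arrows. Consider the state of $Y$ that was informed first. The step that informed it led into $Y$, to a state that was then blind, so that step was rewarded. This transition recurs with probability one under the arrows. ∎

**Lemma 2.** Under Assumption 1, a run of non-exploring, unrewarded steps that starts at an informed state visits distinct informed states.

*Proof.* By induction on (1), all entries are nondecreasing in time and satisfy $Q(x,u)\le R+\gamma V(x')$. For a step of the stated kind, $0<V(x)\le\gamma_FV(x')$ therefore holds both before and after the update. So each state of the run has a strictly larger value than all states already left. ∎

### B. Dense and Sparse Rewards

**Definition 2.** *DLA with source $s$ and seed $z$* starts from $A=\emptyset$. Particles leave $s$ one at a time and take uniform actions until they enter $A\cup\{z\}$. The cell from which that last step was taken joins $A$, with its action as arrow. The process ends when $s$ joins $A$.

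For source $z_{i-1}$ and seed $z_i$, let $K_i$ be the number of particles and $L_i$ their total number of steps. Take these $f$ processes to be independent. Let $h_i$ be the expected hitting time of $z_i$ from $z_{i-1}$ under uniform actions.

**Theorem 2.** Consider any strongly connected workspace under Assumption 1, with single-cell targets and a greedy learner without restarts. The two counters can be coupled so that both learn the arrows of these $f$ aggregates. The dense counter uses $\max_iK_i$ episodes, and the sparse counter uses $\sum_iK_i$. Moreover,

$$\mathbb EB_{\rm dense}=\sum_i\mathbb EL_i,\qquad \mathbb EB_{\rm sparse}=\sum_i\mathbb EL_i+\sum_{i<j}h_i\,\mathbb EK_j. \tag{3}$$

If $h_i$, $\mathbb EK_i$ and $\mathbb EL_i$ do not depend on $i$, then $\mathbb EB_{\rm sparse}\ge\frac{f+1}2\,\mathbb EB_{\rm dense}$.

*Proof.* Each episode enters layer $i$ at $z_{i-1}$ and leaves it by entering $z_i$. Call the layer *live* if entering $z_i$ is rewarded or leads to an informed state.

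By Theorem 1, each visit to a live layer with a blind source is one particle of Definition 2, followed by motion along arrows to $z_i$. A visit to a layer that is not live is a random walk to $z_i$ and informs nothing.

With dense rewards, all layers are live from the start. With sparse rewards, only layer $f$ is. Layer $i$ becomes live once the source of layer $i+1$ is informed, and it receives its first particle in the next episode. Before then it is crossed $\sum_{j>i}K_j$ times. Use the same particles for both counters, and independent walks for these extra crossings. This gives the episode counts and (3).

Each particle of layer $i$ has conditional expected length at most $h_i$. Hence $\mathbb EL_i\le h_i\mathbb EK_i$, which gives the last claim. ∎

Dense rewards thus let the legs of a patrol be learned simultaneously, while sparse rewards force them to be learned from last to first. On the grid, $K_i\le N^2$ and an episode has at most $fN^2$ informed steps. In the setting of Theorem 2, Lemma 1(e) then gives

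$$\mathbb Et^*_{\rm dense}\le CfN^4\log N,\qquad \mathbb Et^*_{\rm sparse}\le Cf^2N^4\log N. \tag{4}$$

## V. LEARNING-TIME ANALYSIS

The workspace is now the grid.

### A. Lower Bounds for the Counters

**Lemma 3.** Let $x,r,\Gamma$ be as in Lemma 1(a). From any $y$ with $|y-x|\ge2r$, the walk visits $x$ before $\Gamma$ with probability at most $Cr^{-1/2}$.

*Proof.* It suffices to take $|y-x|=2r$. Let $G$ be the Green's function of the walk killed on $\Gamma$ or on leaving $D(x,4r)$. For $|w-x|=r$, Lemma 1(b) gives

$$G(w,y)\le\sum_{t\le r^2}\frac C{r^2}+\frac C{r^2}\sum_{t>r^2}\Pr{}_w[\text{alive at time }t-r^2]\le C.$$

By symmetry and Lemma 1(a), $G(y,x)=G(x,y)\le Cr^{-1/2}$. This bounds the probability of visiting $x$ before being killed.

Let $q$ be the largest probability of visiting $x$ before $\Gamma$ from distance $2r$. The second part of Lemma 1(a) gives $q\le Cr^{-1/2}+(1-c)q$, and the claim follows. ∎

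**Theorem 3.** For all $\delta,\eta\in(0,1)$ and $\lambda>0$, there are $c>0$ and $N_0$ with the following property. Suppose that Assumption 1 holds, $N\ge N_0$, the targets are single cells with $|z_i-z_{i-1}|\ge\delta N$, and $\varepsilon_t\le\lambda N^2/t$. Then, for every $f\ge 2$ and every restart rule, each of the bounds

$$t^*_{\rm dense}\ge c\,fN^{7/2},\qquad t^*_{\rm sparse}\ge c\,f^2N^{7/2}$$

holds with probability at least $1-\eta$.

*Proof.* Put $\theta=\eta/(16\lambda+5)$, $\rho=\lfloor\delta N/10\rfloor$ and $r=\lfloor\kappa\rho\rfloor$, where $\kappa\le1/10$ is chosen below.

Call layer $i$ *young* while all its informed cells are at distance less than $3r$ from $z_i$. A tour passes through every source, so no layer is young at time $t^*$. An *arrival* is the first time, during a visit to a young layer $i$, that the robot reaches $D(z_i,5r)$. All earlier steps of that visit are blind.

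**Step 1: Arrivals are rare.** Let $n$ and $b$ be the running totals of arrivals and blind steps. We show that, for small $\kappa$, with probability at least $1-\theta$,

$$n\le\theta b/N^2\quad\text{at all times}. \tag{5}$$

Before an arrival in a young layer $i$, an *attempt* begins whenever the robot has moved from distance $2\rho$ to distance $\rho$ of $z_i$. It ends at an arrival, a return to distance $2\rho$, or a restart.

The partial sums of the blind actions form a simple random walk on $\mathbb Z^2$. Let $\Delta_1,\Delta_2,\dots$ be the successive durations it takes to move distance at least $\rho/2$. They are i.i.d., and Azuma's maximal inequality gives $\Pr[\Delta_1\le t]\le4e^{-\rho^2/(8t)}$. Hence $\mathbb E[1/\Delta_1]\le32/\rho^2$.

Before each attempt, the robot advances $\rho$ cells in some coordinate. From the last time that coordinate had its starting value, no opposing action is blocked by a wall. The blind actions therefore sum to at least $\rho$ in that direction over some interval, and one of the durations ends in that interval. These intervals are disjoint.

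If $a\ge1$ attempts have begun, it follows that $\Delta_1+\dots+\Delta_a\le b$. By the inequality of arithmetic and harmonic means,

$$\frac ab\le\frac1a\sum_{k\le a}\frac1{\Delta_k}.$$

By (2), with probability at least $1-\theta/2$, we have $a\le64b/(\theta\rho^2)$ at all times.

By Lemma 1(c), each attempt ends in an arrival with conditional probability at most $\beta=C/\log(1/\kappa)$. By (2) again, with probability at least $1-\theta/2$, we have $n\le2\beta a/\theta$ at all times. Taking $\kappa$ small gives (5).

**Step 2: Exploration adds few cells.** Fix a layer $i$ and consider the period in which it is both live and young. Let $A$ be its set of informed cells. Within this period, let $n_i$ count its arrivals and let $e_i$ count the exploring steps taken from $A$. Divide the motion after arrivals into *trials* of two types.

- A trial of type 1 is the remainder of the flight after an arrival.
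- A trial of type 2 starts in $A$ and runs until the robot leaves the layer, restarts or explores. It includes the exploring step and, if that step lands on a blind cell of the layer, the ensuing flight.

A trial adds at most one cell, at its end. Both $|A|$ and the number of type 2 trials begun are at most $n_i+e_i$.

Stop counting trials if (5) fails or if $e_i>n_i$. Until then, $|A|\le2n_i$ and at most $3n_i$ trials have begun. By (5), throughout a type 2 trial,

$$\varepsilon_t\le\bar\varepsilon:=\lambda\theta/n_i .$$

By Lemma 2, such a trial takes at most $|A|$ steps from informed cells. It therefore explores with probability at most $2\lambda\theta$. The event $e_i>n_i$ requires more than half of the type 2 trials so far to have explored. By (2), this has probability at most $4\lambda\theta$.

**Step 3: A given cell is rarely added.** Call $x\in D(z_i,3r)\setminus(A\cup\{z_i\})$ *anchored* if $A$ contains a path from a neighbor of $x$ to distance $r$ from $x$. We claim that a trial adds a given anchored cell with conditional probability at most $Cr^{-1/2}$.

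For type 1 this is Lemma 3, since the trial starts at distance $5r$ from $z_i$.

For type 2, let $G$ be the Green's function of the walk killed on $A\cup\{z_i\}$. Each cell of $A$ is visited at most once before the exploring step. The probability of adding $x$ is therefore at most

$$\bar\varepsilon\sum_{y\in A}\sum_{y'}p(y,y')G(y',x)=\bar\varepsilon\sum_{y'}G(x,y')\,p(y',A)\le\bar\varepsilon.$$

The last sum is the probability that a walk from $x$ is killed on $A$. Anchoring requires $|A|\ge r$, so $n_i\ge r/2$ and $\bar\varepsilon\le1/r$. This proves the claim.

**Step 4: Counting paths.** Suppose that a cell at distance $3r$ from $z_i$ becomes informed. Following arrows from it leads to $z_i$ through cells that were informed successively earlier. The first $r$ cells of this path are at distance more than $2r$ from $z_i$, so each was anchored when it was added.

Fix one of the at most $(6r+1)^24^r$ possible sequences of these $r$ cells, listed in order of addition. Call a trial successful if the first cell of the sequence not yet in $A$ is anchored and is added by that trial. By Step 3, the probability of $r$ successes in $k$ trials is at most

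$$\binom kr(Cr^{-1/2})^r\le\big(eCk/r^{3/2}\big)^r .$$

For a small absolute $c_1$ and $k\le3c_1r^{3/2}$, this is at most $8^{-r}$. The union over all sequences has probability at most $\theta$ once $N$ is large.

Call a layer *fast* if it ceases to be young with $n_i<c_1r^{3/2}$. We have shown that a given layer is fast and (5) holds with probability at most $(4\lambda+1)\theta$. By Markov's inequality, with probability at least $1-\theta-4(4\lambda+1)\theta=1-\eta$, the bound (5) holds and at most $f/4$ layers are fast.

**Step 5: Counting steps.** Assume this event and $t^*<\infty$. With the dense counter, at least $\frac34fc_1r^{3/2}$ arrivals occur by time $t^*$.

With the sparse counter, layers $1,\dots,j-1$ have no informed cells while layer $j$ is young. Thus every arrival counted by $n_j$ belongs to an episode with at least $j$ arrivals. Different counted arrivals belong to different episodes, since no layer after a live one is young. The total number of arrivals is therefore at least

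$$c_1r^{3/2}\sum_{j\text{ not fast}}j\;\ge\;\tfrac14c_1f^2r^{3/2}.$$

In both cases (5) gives $t^*\ge nN^2/\theta$, and $r$ is proportional to $N$. ∎

The schedule of [1] is $\varepsilon_t=1/\lceil t/\tau\rceil$ for episodes of $\tau$ steps. Theorem 3 covers it whenever $\tau\le\lambda N^2$.

### B. Upper Bound for the Frontier

**Theorem 4.** Under Assumption 1, let $F_1,\dots,F_{f-1}$ be arbitrary, possibly overlapping, sets of cells. Consider the greedy learner with the frontier. Suppose that no episode is restarted before its first flight has ended or has lasted $2N^2$ steps. With probability at least $1-e^{-N^2}$, a tour is learned within

$$CN^2\log N\,\log f\quad\text{episodes}.$$

If every episode is restarted at the earliest such moment, then on the same event

$$t^*\le CN^4\log^2N\,\log^2f .$$

*Proof.* Let $Z(T)$ be the set of cells whose entry is rewarded in layer $T$. Follow the arrows from $x_0$, and list the states $(s_j,T_j)$, $j=0,1,\dots$, at which successive layers of the round are entered. Arrows never change, so this list can only grow. It has at most $f$ terms.

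An arrow either earns a reward or leads to an informed state. Before $t^*$, the first blind state on this route is therefore the last listed entry state, and the first flight of each episode starts there.

Put $d_j=\operatorname{dist}(s_j,Z(T_j))\ge1$. If $j<k$, then $s_k$ lies in a set $F_i$, $i<f$, that was still unvisited at stage $j$. Hence $|s_j-s_k|\ge d_j$. The cells $s_j$ with $d_j\ge a$ are therefore pairwise at least $a$ apart, and there are at most $\lceil N/a\rceil^2\le4N^2/a^2$ of them. So the $k$th largest $d_j^2$ is at most $4N^2/k$. Whatever order is learned,

$$\sum_j|D(s_j,2d_j)|\le25\sum_jd_j^2\le M:=100N^2(1+\ln f). \tag{6}$$

Call an episode *useful* if its first flight, starting at $(s_j,T_j)$, informs a cell of $D(s_j,2d_j)$ in layer $T_j$. This happens whenever the underlying walk would reach the nearest cell of $Z(T_j)$ within $2d_j^2$ steps without leaving that ball. Indeed, if the flight ends sooner, it still informs a cell of the ball. By Lemma 1(d), every episode before $t^*$ is useful with conditional probability at least $\beta=c/\log(2N)$.

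Useful episodes inform distinct states, so (6) allows at most $M$ of them. By Chernoff's bound, more than $E=\lceil2M/\beta\rceil$ episodes are needed with probability at most $e^{-M/4}\le e^{-N^2}$.

Under the earliest restarts, each episode informs at most one state. An episode then consists of at most $E$ steps along arrows and at most $2N^2$ blind steps. Hence $t^*\le E(E+2N^2)$. ∎

The exponential size of the product does no harm here because the learner commits to a single chain of frontiers. Along that chain, each leg is charged only for the distance to the nearest unvisited set.

### C. Motion and Label Uncertainty

Slip prevents this commitment. Since a single path no longer specifies a policy, the cost is now measured by $B$.

**Theorem 5.** Let the slip be $\sigma>0$, let labels be sure, and let $F_1,\dots,F_{f-1}$ be the individual cells of a $k\times k$ block, $k\ge4$. Put $q=(1-\sigma/4)^{k/3-1}$. Without restarts, and for every exploration schedule, both counters satisfy $\mathbb EB\le Cf^2N^4\log N$. The frontier satisfies

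$$\Pr\big[B\ge\lfloor q^{-1/3}\rfloor\big]\ge1-q^{1/3}.$$

*Proof.* For the counters, apply Theorem 1(iii) with $|X|=fN^2$ and $h\le CfN^2\log N$.

For the frontier, fix a set $W$ of $\lfloor k^2/2\rfloor$ cells of the block, and let $W'$ be the rest of the block. At least $k/3$ cells of $W$ have a neighbor in $W'$. Indeed, if one row lies in $W$ and another in $W'$, every column meets both sets. Otherwise one of the sets contains no full row, and each of the at least $k/3$ rows that it meets also meets the other.

After the first visit in a round to such a cell, the next step enters $W'$ with probability at least $\sigma/4$. For $W$ to occur as the visited part of the block, this must fail at all of these cells except possibly the last. Whatever the past, a round therefore produces $W$ with probability at most $q$.

Every round ends almost surely and produces exactly one visited set of this size. Among the first $n$ rounds, two of these sets coincide with probability at most $n^2q$. Otherwise, each round enters a new layer and takes a blind step there. Take $n=\lfloor q^{-1/3}\rfloor$. ∎

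The useful feature of the frontier, its choice of nearby targets, can be kept without its exponential state space.

**Definition 3.** The **recorded counter** runs the frontier for one round and records the order in which the indices are removed. It then clears $Q$ and runs the dense counter in that order, with the base last.

**Theorem 6.** Let the targets be distinct single cells, each showing its proposition with probability at least $p_0>0$ on every visit. Consider the greedy learner with the recorded counter and no restarts. Without slip,

$$\mathbb EB\le Cp_0^{-3}N^4\log^3N\,\log f,$$

and for $p_0=1$ the same bound holds for $\mathbb Et^*$. With any slip, $\mathbb EB\le Cp_0^{-1}fN^4\log N$. In all cases, the learned deterministic policy almost surely satisfies $\phi$ with probability one.

*Proof.* By Lemma 1(e), uniform actions produce a given $a_i$ within expected time $h=Cp_0^{-1}N^2\log N$ from any cell. The first round is entirely blind. In each block of $\lceil2h\rceil$ steps, each $a_i$ appears with probability at least $1/2$. A union bound shows that this round has expected length at most $Ch\log f$.

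Theorem 1(iii) now gives the bound with slip. It also gives the final claim, because infinitely many rewards imply infinitely many visits to $x_0$.

Suppose there is no slip. Number the targets in the recorded order and put $d_i=|z_i-z_{i-1}|$. Unfold the first round to a walk on $\mathbb Z^2$. By Wald's identity, the expected squared Euclidean displacement of each leg equals its expected duration. Hence

$$\mathbb E\sum_id_i^2\le Ch\log f. \tag{7}$$

In layer $i$, a flight starts either at $z_{i-1}$, or at $z_i$ after an arrow has led there and the label has failed to appear. By Lemma 1(d), a flight of the first kind informs a cell of $D(z_{i-1},2d_i)$ with probability at least $cp_0/\log N$. Their expected number is thus at most $Cp_0^{-1}d_i^2\log N$. A flight of the second kind informs $z_i$ itself with probability at least $1/4$, so their expected number is at most $4$.

Each flight has conditional expected length at most $h$. Summing over layers and using (7) gives the bound on $\mathbb EB$.

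For $p_0=1$, Theorem 2 shows that at most $N^2$ further episodes are needed, each with at most $\sum_iK_i$ informed steps. The sum $\sum_iK_i$ is the number of flights just bounded, so these steps satisfy the same estimate. ∎

## VI. CASE STUDIES

**(1) Reward Density:** On a deterministic grid, take $f=\Theta(N^2)$ targets, listed alternately from the left and right thirds. The sparse counter needs $\Omega(N^{15/2})$ steps, and the dense counter needs $\Omega(N^{11/2})$. The greedy frontier with earliest restarts needs $O(N^4\log^4N)$ steps. The recorded counter meets the same bound in expectation.

**(2) Scalability:** For $f=2$, the frontier and the dense counter coincide. With the target far from the base, the greedy learning time lies between $N^{7/2}$ and $N^4\log N$, up to constants. The numerical estimate $1.71$ for the dimension of planar DLA suggests an exponent near $3.71$. That value is not proved here.

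**(3) Uncertainty:** For a block of targets and any fixed positive slip, the ranking in blind steps reverses. The frontier takes $e^{\Omega(\sqrt f)}$ of them, while all three counters take polynomially many.

## VII. CONCLUSION

In deterministic workspaces, greedy zero-initialized Q-learning builds a patrol by diffusion-limited aggregation. On the grid, with consecutive targets far apart, the learning time is quadratic in $f$ for the sparse counter and linear for the dense counter, up to a factor $\sqrt N\log N$. For the frontier with suitable restarts, the upper bound depends on $f$ only polylogarithmically. Slip can make the frontier exponentially costly in $\sqrt f$, which the recorded counter avoids.

The remaining gap in $N$ is a point-source version of the open problem of the planar DLA growth exponent. The learning-time upper bounds assume greedy selection, and the lower bounds of Theorem 3 do not cover slip or constant exploration. Obstacles and the length of the learned tour are not analyzed.
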